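# Existence of Optimal Locations for a Semi-Obnoxious Facility under Arbitrary Gauges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ and $L$ be the weighted sums of the dual unit balls of the attracting and of the repulsive facilities in a Weber problem in $\mathbb R^n$. For polyhedral gauges, Wagner proved that an optimal solution exists if and only if $L\subseteq K$. For general gauges this inclusion only makes the infimum finite. We characterize, in every dimension and for mixed gauges, when the infimum is attained however the weights are distributed in space. Attainment for all repulsive gauges holds exactly when all faces of $K$ are sharp and limits of faces are faces. For prescribed gauges it holds exactly when the faces of $K$ whose relative interiors meet $L$ are sharp, provided that some gauge is round or all repulsive gauges are polyhedral. A third equivalence, for arbitrary gauges, concerns attainment on all closed convex sets without flat asymptotes that stay near a given polyhedral cone.

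## 1 Introduction

The Fermat–Weber problem asks for a point with the least weighted sum of distances to given customers, and it always has a solution. This changes for a semi-obnoxious facility, such as an airport or a waste plant, which some parties want nearby and others far away. The distances to the latter enter with a negative sign. The objective becomes a difference of convex functions, which may be unbounded below, or bounded below without a minimizer.

Wagner (2014) [18, Theorems 5.2 and 8.8] settled the existence question for mixed polyhedral gauges. If $K$ and $L$ are the weighted sums of the dual unit balls for attraction and for repulsion, then the unconstrained problem is solvable precisely when $L\subseteq K$. She named round gauges as a subject for further research.

The criterion ignores where the facilities lie and how the weight of a gauge is divided among them. We call a change of these data a *redistribution*, and we ask for which gauges such a criterion still guarantees attainment. The answer uses *sharp* faces. A face $F$ of $K$ is sharp if every linear function, after adding a suitable normal of $F$, attains its maximum over $K$ on $F$. We prove three equivalences.

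1. **Arbitrary repulsion** (Theorem 5.4). The inclusion $L\subseteq K$ implies solvability for every redistribution and all repulsive gauges if and only if every face of $K$ is sharp and every Hausdorff limit of faces is a face.
2. **Prescribed gauges** (Theorem 6.1). Suppose that at least one gauge is round, or that all repulsive gauges are polyhedral. Then every redistribution is solvable if and only if each point of $L$ lies in the relative interior of a sharp face of $K$.
3. **Constraints** (Theorem 7.2). Let the gauges be arbitrary, and let the finiteness criterion hold on a polyhedral cone $R$. The problem is solvable for all positions, on every non-empty closed convex set without flat asymptotes within bounded distance of $R$, if and only if the attracting gauges are conical in those directions of $R$ in which attraction and repulsion balance.

Each of the three contains Theorem 5.2 of [18], and the third contains Theorem 8.8 as well.

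Section 2 reviews earlier work, Section 3 introduces the model and Section 4 collects the tools. The three equivalences are proved in Sections 5, 6 and 7. Examples follow in Section 8, and Section 9 names the case that remains open.

## 2 A Brief Overview of Earlier Existence Results

For a common distance function, conditions on the total weights go back to Drezner and Wesolowsky (1991) [4]; see also Nickel and Dudenhöffer (1997) [11]. The criterion for mixed polyhedral gauges is due to Wagner (2014) [18]; see also Wagner, Martínez-Legaz and Tammer (2016) [19]. An, Nam and Yen (2014) [1] treat Euclidean distances to sets and give sufficient conditions as well as unsolvable examples. Nam, Rector and Giles (2015) [10] give a coercivity condition for a general gauge.

The closest results concern d.c. programs with a polyhedral component. Löhne and Wagner (2017) [8] solve such programs, assuming that an optimal solution exists. Vom Dahl and Löhne (2020) [17] characterize their solvability. In particular, their results extend Wagner's criterion to polyhedral attraction with arbitrary repulsion. We require neither component to be polyhedral.

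Several of our tools have predecessors.

- Sharpness is a pointwise relative of the weak sharp minima of Burke and Ferris (1993) [3].
- Closedness of the set of faces is the condition in the theorem of Walsh (2007) [20] on horofunctions of normed spaces. Step 1 in the proof of Proposition 5.2 reproves the part of that theorem which we need. Related continuity questions were studied by Klee and Martin (1971) [7] and Papadopoulou (1977) [12].
- Flat asymptotes were studied by Klee (1960) [6], and in connection with attainment by Martínez-Legaz, Noll and Sosa (2018) [9].
- Moving a minimizing sequence back along its asymptotic directions is a standard device; see Auslender and Teboulle (2003) [2].

## 3 Formulation of the Location Problem

A *unit ball* is a compact convex set $B\subseteq\mathbb R^n$ with $0\in\operatorname{int}B$. Symmetry is not assumed. Its gauge $\gamma_B$ equals the support function $\sigma_{B^*}$ of the polar set $B^*$. The gauge is *polyhedral* if $B$ is a polytope and *round* if $B$ is strictly convex.

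We are given attracting facilities $a^m$ with weights $\overline w_m>0$ and unit balls $\overline B_m$, and repulsive facilities $b^m$ with weights $\underline w_m>0$ and unit balls $\underline B_m$. Both families are finite and non-empty. Put

$$K_m:=\overline w_m\overline B_m^*,\qquad L_m:=\underline w_m\underline B_m^*,\qquad K:=\sum_mK_m,\qquad L:=\sum_mL_m,$$

$$g(x):=\sum_m\sigma_{K_m}(x-a^m),\qquad h(x):=\sum_m\sigma_{L_m}(x-b^m),\qquad f:=g-h.$$

We study

$$\inf_{x\in\mathbb R^n}f(x)\tag{P}$$

and, for a non-empty closed convex set $\mathcal H$, the problem $(P_{\mathcal H})$ of minimizing $f$ over $\mathcal H$. A problem is *solvable* if its infimum is attained. All these functions are Lipschitz continuous, and

$$g-\sigma_K\ \text{ and }\ h-\sigma_L\ \text{ are bounded on }\mathbb R^n.\tag{3.1}$$

**Definition 3.1.** A *redistribution* replaces each facility by finitely many facilities at arbitrary positions, of the same type, with the same gauge and the same total weight.

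A redistribution does not change $K$ or $L$. Every finite convex combination of translates of $\sigma_K$ is the function $g$ of some redistribution, and likewise for $\sigma_L$ and $h$. We shall often use

$$g_{\delta,z}(x):=(1-\delta)\sigma_K(x)+\delta\sigma_K(x+z),\qquad 0<\delta<1,\ z\in\mathbb R^n.$$

## 4 Preliminaries

This section fixes the notions from convex geometry and d.c. duality. Standard facts can be found in [13, 14].

### 4.1 Faces of Convex Bodies

A *face* of $K$ is a non-empty convex subset $F$ which contains every segment in $K$ whose relative interior it meets. Faces are compact and satisfy $K\cap\operatorname{aff}F=F$. The set $K$ itself is a face. We write $N_K(y)$ for the normal cone and put

$$F_K(x):=\operatorname*{argmax}_{y\in K}\langle x,y\rangle,\qquad N(F):=\{u\mid F\subseteq F_K(u)\}.$$

We use the following facts.

- **(F1)** Each $y\in K$ lies in the relative interior of exactly one face $F_y$, and $N(F_y)=N_K(y)$. A face that contains a relative interior point of a convex subset of $K$ contains that subset.
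- **(F2)** If $F_K(x)\cap F_K(x')\ne\emptyset$, then this intersection equals $F_K(x+x')$.
- **(F3)** Let $y=\sum_my^m$ with $y^m\in K_m$. Then $y\in F_K(x)$ if and only if $y^m\in F_{K_m}(x)$ for all $m$.

**Definition 4.1.** A face $F$ of $K$ is *sharp* if for every $z\in\mathbb R^n$ there is $u\in N(F)$ with $F_K(z+u)\cap F\neq\emptyset$. The body $K$ is *face-closed* if every Hausdorff limit of faces of $K$ is a face of $K$.

**Remark 4.2.** (a) If $u$ serves for $z$ in Definition 4.1, then so does $u+u'$ for every $u'\in N(F)$.

(b) If $F$ is sharp, then $\operatorname{span}N(F)=(F-F)^\perp$. Indeed, for $z\in(F-F)^\perp$ the function $\langle z+u,\cdot\rangle$ is constant on $F$ and maximal there, so $z+u\in N(F)$. In particular, a sharp extreme point is a *vertex*, that is, its normal cone has interior points. Conversely, every vertex is sharp.

(c) The face $K$ is sharp. A polytope is face-closed, and all its faces are sharp, since a large multiple of an exposing direction serves as $u$.

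### 4.2 Toland–Singer Duality

By [13, Theorem 16.4],

$$g^*(y)=\min\Big\{\sum_m\langle a^m,y^m\rangle\ \Big|\ y^m\in K_m,\ \sum_my^m=y\Big\},\tag{4.1}$$

and similarly for $h^*$. Thus $\operatorname{dom}g^*=K$ and $\operatorname{dom}h^*=L$. The function $g^*$ is convex, lower semicontinuous and bounded on $K$. It is continuous and subdifferentiable on $\operatorname{int}K$. Its restriction to any polytope in $K$, for instance a segment, is continuous [13, Theorems 10.2 and 20.5]. A special case of (4.1) is

$$-g_{\delta,z}^*(y)=\max\{\delta\langle z,p\rangle\mid p,q\in K,\ y=(1-\delta)q+\delta p\}.\tag{4.2}$$

The finiteness part of Wagner's criterion extends to all gauges at once. We write $R^\circ$ for the polar of a cone $R$.

**Proposition 4.3.** (**Finiteness Criterion**) Let $\mathcal H$ be a non-empty polyhedron with recession cone $R$. Then $(P_{\mathcal H})$ has a finite infimum if and only if $\sigma_L\le\sigma_K$ on $R$, that is, $L\subseteq K+R^\circ$. For (P) the condition reads $L\subseteq K$.

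*Proof.* The set $\mathcal H$ is the sum of a polytope and $R$. By (3.1) and Lipschitz continuity, $f$ is bounded below on $\mathcal H$ exactly when $\sigma_K-\sigma_L$ is bounded below on $R$. By homogeneity this means $\sigma_L\le\sigma_K$ on $R$. The support function of the closed convex set $K+R^\circ$ equals $\sigma_K$ on $R$ and $+\infty$ elsewhere. □

For $L\subseteq K$, the dual problem of Toland [16] and Singer [15] is

$$\inf_{y\in L}\{h^*(y)-g^*(y)\}.\tag{D}$$

The following relation is known, cf. [18, Remark 5.14].

**Proposition 4.4.** Let $L\subseteq K$. The set of optimal solutions of (P) is the union of the sets $\partial g^*(y)$ over all optimal solutions $y$ of (D).

*Proof.* We have

$$f(x)=\min_{y\in L}\big\{[g(x)+g^*(y)-\langle x,y\rangle]+[h^*(y)-g^*(y)]\big\}.$$

For each $y\in L$ the first bracket has infimum zero over $x$, and it vanishes exactly for $x\in\partial g^*(y)$. □

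If all repulsive facilities are placed at $-Tu$, then $h=\sigma_L(\cdot+Tu)$. Up to a constant, the objective of (D) is then the concave function

$$\Phi_T:=T\tau_u-g^*,\qquad \tau_u(y):=\sigma_K(u)-\langle u,y\rangle\ge0.\tag{4.3}$$

## 5 Duality Assertions for Arbitrary Gauges

By Proposition 4.4, attainment can fail in two ways: the dual solutions may have no subgradients, or (D) may have no solution. In this section we relate both to the faces of $K$ and derive the first equivalence.

### 5.1 Geometrical Properties of the Conjugate

**Proposition 5.1.** (**Subdifferentiability**) Let $y\in K$. Then $\partial g^*(y)\ne\emptyset$ for every redistribution if and only if $F_y$ is sharp.

*Proof.* Let $F:=F_y$ be sharp. Put $U:=\operatorname{span}(F-F)$ and $F_m:=\bigcap_{u\in N(F)}F_{K_m}(u)$. By (F3), $F\subseteq\sum_mF_m$. Each point of $\sum_mF_m$ maximizes every $u\in N(F)$ over $K$. By Remark 4.2(b) it lies in $K\cap(y+U)=F$. Hence $F=\sum_mF_m$. Consider

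$$\varphi(x):=\sum_m\sigma_{F_m}(x-a^m)-\langle y,x\rangle\ \le\ g(x)-\langle y,x\rangle.$$

This function is invariant under translations by $\operatorname{span}N(F)=U^\perp$. It differs from $\sigma_F-\langle y,\cdot\rangle$ by a bounded function, so it is coercive on $U$, because $y\in\operatorname{ri}F$. Thus $\varphi$ has a minimizer $z$.

By Remark 4.2(a) there is a single $u\in N(F)$ such that $F_K(z+u-a^m)$ meets $F$ for every $m$. By (F3), the $m$-th summand of a common point lies in $F_m$ and maximizes $z+u-a^m$ over $K_m$. Therefore

$$g(z+u)-\langle y,z+u\rangle=\varphi(z+u)=\min\varphi.$$

So $z+u$ minimizes $g-\langle y,\cdot\rangle$, which means $z+u\in\partial g^*(y)$. The argument applies to every redistribution.

Now suppose that $F$ is not sharp, and let $z$ be a vector for which no $u\in N(F)$ serves. Let $p$ maximize $z$ over $F$. For small $\delta$ we have $y=(1-\delta)q+\delta p$ with $q\in\operatorname{ri}F$. Since $F$ is a face, (4.2) gives $-g_{\delta,z}^*(y)=\delta\langle z,p\rangle$. Hence

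$$g_{\delta,z}(x)+g^*_{\delta,z}(y)-\langle x,y\rangle=(1-\delta)\big[\sigma_K(x)-\langle q,x\rangle\big]+\delta\big[\sigma_K(x+z)-\langle p,x+z\rangle\big].$$

This vanishes only if $x\in N_K(q)=N(F)$ and $p\in F_K(z+x)$, which the choice of $z$ excludes. Thus $\partial g_{\delta,z}^*(y)=\emptyset$. □

**Proposition 5.2.** (**Continuity**) The restriction of $g^*$ to $K$ is continuous for every redistribution if and only if $K$ is face-closed.

*Proof.* Let $K$ be face-closed and let $y_k\to y$ in $K$. As $g^*$ is lower semicontinuous, it suffices to find a subsequence with $\lim g^*(y_k)\le g^*(y)$. Choose $x_k$ with

$$g(x_k)-\langle y_k,x_k\rangle+g^*(y_k)\to0.$$

By (3.1), the numbers $c_k:=\sigma_K(x_k)-\langle y_k,x_k\rangle$ are bounded. The convex functions

$$\xi_{k,m}(a):=\sigma_{K_m}(x_k+a)-\sigma_{K_m}(x_k)$$

vanish at $0$ and have a common Lipschitz constant. Along a subsequence, $c_k\to c$ and $\xi_{k,m}\to\xi_m$ locally uniformly. Put $\xi:=\sum_m\xi_m$. From $\xi_m\le\sigma_{K_m}$ we obtain $\operatorname{dom}\xi_m^*\subseteq K_m$ and $\operatorname{dom}\xi^*\subseteq K$. The inequality $\sigma_K(x_k+a)\ge\langle y_k,x_k+a\rangle$ yields in the limit

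$$c+\xi(a)-\langle y,a\rangle\ge0\quad\text{for all }a.\tag{5.1}$$

In particular, $y\in\operatorname{dom}\xi^*$.

*Step 1. There is $z$ such that $\partial\xi(z)=\operatorname{dom}\xi^*$, and this set is a face $F$ of $K$.* Take $\eta\in\operatorname{ri}\operatorname{dom}\xi^*$ and $z\in\partial\xi^*(\eta)$. Let $z_k$ minimize

$$a\mapsto\sum_m\xi_{k,m}(a)-\langle\eta,a\rangle+\|a-z\|^2.$$

Then $\eta-2(z_k-z)\in F_K(x_k+z_k)$, so $(z_k)$ is bounded. The limit of the minimized functions has the unique minimizer $z$, and hence $z_k\to z$.

By Blaschke's selection theorem, a subsequence of the faces $F_K(x_k+z_k)$ converges. Its limit $F$ is a face and contains $\eta$. Passing to the limit in the subgradient inequality gives $F\subseteq\partial\xi(z)\subseteq\operatorname{dom}\xi^*$. By (F1), $\operatorname{dom}\xi^*\subseteq F$.

*Step 2. The estimate.* Put $C_m:=\partial\xi_m(z)\subseteq K_m$, so that $y\in F=\sum_mC_m$. Let $y=\sum_my^m$ be optimal in (4.1). Fix $m$, and choose points $c^j\in C_j$ for all $j$. The points

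$$y^m+\sum_{j\ne m}c^j\qquad\text{and}\qquad c^m+\sum_{j\ne m}y^j$$

lie in $K$ and have their midpoint in $F$, so both lie in $F$. Thus $y^m+\sum_{j\neq m}C_j\subseteq C_m+\sum_{j\ne m}C_j$. Comparing support functions shows $y^m\in C_m$. Together with (5.1) this gives

$$-\lim g^*(y_k)=c+\sum_m\xi_m(-a^m)\ge c+\xi(z)-\langle y,z\rangle-\sum_m\langle y^m,a^m\rangle\ge-g^*(y).$$

For the converse, let faces $G_k$ converge to a set $C$ that is not a face. Take $y\in\operatorname{ri}C$ and $y_k\in G_k$ with $y_k\to y$. By (F1), $C\subsetneq F_y$. Choose $p\in F_y\setminus C$ and $z$ with $\langle z,p\rangle>\sigma_C(z)$, and write $y=(1-\delta)q+\delta p$ with $q\in F_y$ and $0<\delta<1$. By (4.2),

$$-g^*_{\delta,z}(y_k)\le\delta\sigma_{G_k}(z)\to\delta\sigma_C(z)<\delta\langle z,p\rangle\le-g^*_{\delta,z}(y).$$

So $g^*_{\delta,z}$ is not continuous on $K$. □

### 5.2 Existence of Optimal Solutions

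We first keep the attracting facilities fixed.

**Theorem 5.3.** Fix $g$, and let $D\subseteq K$ be compact and convex with $0\in\operatorname{int}D$. The following statements are equivalent:

1. (P) is solvable for all repulsive facilities, weights and gauges with $L\subseteq D$.
2. The restriction of $g^*$ to $D$ is continuous, and $\partial g^*(y)\ne\emptyset$ for all $y\in D$.

If they fail, there is an unsolvable instance with $L\subseteq D$ and a single repulsive facility.

*Proof.* 2. ⇒ 1.: The function $h^*-g^*$ is lower semicontinuous on the compact set $L$. So (D) has an optimal solution, and Proposition 4.4 applies.

1. ⇒ 2.: Suppose that statement 2 fails at $y\in D$. Then $y\in\operatorname{bd}K$, and we choose $u\in N_K(y)\setminus\{0\}$. Let $D_0\subseteq\operatorname{int}D$ be a closed ball around $0$. In (4.3) we have $\tau_u(y)=0$ and $\tau_u>0$ on $\operatorname{int}K$. Fix $T>0$ so large that $\Phi_T>\Phi_T(y)$ on $D_0$. We place one repulsive facility of weight $1$ at $-Tu$ and choose its dual unit ball $L$.

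If $\partial g^*(y)=\emptyset$, take $L:=\operatorname{conv}(D_0\cup\{y\})$. By concavity of $\Phi_T$, the point $y$ is the only optimal solution of (D). By Proposition 4.4, (P) is not solvable.

If $g^*|_D$ is discontinuous at $y$, there are $\varepsilon>0$ and $y_k\in D$ with $y_k\to y$ and $g^*(y_k)>g^*(y)+\varepsilon$. Since $g^*$ is continuous on segments, we may move $y_k$ slightly towards $0$ and then towards $y$, so that

$$y_k\in\operatorname{int}D,\qquad y_k\to y,\qquad g^*(y_k)=g^*(y)+\varepsilon.$$

Let $L$ be the convex hull of the compact set $D_0\cup\{y,y_1,y_2,\dots\}$, and put $\beta:=\Phi_T(y)-\varepsilon$. Then $\Phi_T>\beta$ on this set, and by concavity on all of $L$. Moreover, $\Phi_T(y_k)=\beta+T\tau_u(y_k)\to\beta$. So (D) has no optimal solution, and neither has (P). □

**Theorem 5.4.** (**Attainment Criterion for Arbitrary Repulsion**) For arbitrary attracting gauges and weights, the following statements are equivalent:

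1. For every redistribution of the attracting facilities, and for all repulsive facilities, weights and gauges, (P) is solvable if and only if $L\subseteq K$.
2. Every face of $K$ is sharp, and $K$ is face-closed.

If they fail, there is an instance with a finite infimum that is not attained, in which the attracting facilities occupy two points and there is one repulsive facility.

*Proof.* By Proposition 4.3, solvability requires $L\subseteq K$. Apply Theorem 5.3 with $D=K$ to each redistribution and use Propositions 5.1 and 5.2. The counterexamples in their proofs have the form $g_{\delta,z}$. □

**Corollary 5.5.** For $n=2$, the statements of Theorem 5.4 hold if and only if every extreme point of $K$ is a vertex.

*Proof.* Necessity follows from Remark 4.2(b). Conversely, let $[p,p']$ be an edge with outer normal $u$, and let $z$ be given, say with $\langle z,p-p'\rangle\ge0$. The two-dimensional cone $N_K(p)$ contains $u$ and some $x$ with $\langle x,p-p'\rangle>0$. Since $z\in\mathbb R_+x+\mathbb Ru$, we have $z+tu\in N_K(p)$ for large $t$. So all faces are sharp.

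The boundary of $K$ has finite length, so a convergent sequence of distinct proper faces shrinks to a boundary point. A relative interior point of an edge has a neighborhood that meets no other proper face. The limit is therefore an extreme point, and $K$ is face-closed. □

### 5.3 Discretization Results

The finite dominating set of [18, Corollary 5.15] has the following extension.

**Corollary 5.6.** (**Discretization Result**) Let $K$ satisfy statement 2 of Theorem 5.4. Then $K$ has countably many faces. There is a countable set, depending only on the attracting facilities, that contains an optimal solution of (P) for all repulsive data with $L\subseteq K$.

*Proof.* For each face $F$, the set $\operatorname{ri}F+\operatorname{ri}N(F)$ is open by Remark 4.2(b). The metric projection onto $K$ maps it into $\operatorname{ri}F$. These sets are therefore disjoint, and there are countably many.

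Call $x$ and $x'$ equivalent if $F_K(x-a^m)=F_K(x'-a^m)$ for all $m$. There are countably many classes. By (F3), $\partial g(x)=\sum_mF_{K_m}(x-a^m)$ is constant on each class. So each set $\partial g^*(y)$ is a union of classes, and by Proposition 4.4 so is the set of optimal solutions. This set is non-empty by Theorem 5.4. It suffices to pick one point from each class. □

If the attracting gauges are semialgebraic, then so is the set of extreme points of $K$, and a countable semialgebraic set is finite. Among semialgebraic attracting gauges, the statements of Theorem 5.4 thus hold for the polyhedral ones only. More becomes possible once the repulsive gauges are prescribed.

## 6 The Case of Prescribed Repulsive Gauges

In this section both $K$ and $L$ are fixed, and only the faces met by $L$ matter.

**Theorem 6.1.** (**Attainment Criterion for Prescribed Gauges**) Assume that

(a) all repulsive gauges are polyhedral, or

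(b) at least one gauge, attracting or repulsive, is round.

The remaining gauges are arbitrary. Then (P) is solvable for every redistribution if and only if $L\subseteq K$ and $F_y$ is sharp for every $y\in L$.

*Proof.* By Proposition 4.3 we may assume $L\subseteq K$. The dual unit ball of a round gauge has just one outer normal direction at each boundary point. From (F3), applied to $K$ or to $L$, and from $N_K(y)\subseteq N_L(y)$, we obtain in case (b):

$$N_K(y)\text{ is a half-line for every }y\in L\cap\operatorname{bd}K.\tag{6.1}$$

*Sufficiency.* By Proposition 5.1 and Theorem 5.3 with $D=L$, we need only show that $g^*|_L$ is continuous. In case (a) this holds because $L$ is a polytope. In case (b), let $y\in L\cap\operatorname{bd}K$. By (6.1) and Remark 4.2(b), $\dim F_y=n-1$. Near $y$, the set $K$ therefore coincides with a half-space. So $y$ has a neighborhood in $K$ that is a polytope, and continuity at $y$ follows.

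*Necessity in case (a).* Let $F_y$ be non-sharp for some $y\in L$. By Proposition 5.1, choose $g$ with $\partial g^*(y)=\emptyset$. Write $y=\sum_j\mu_jp^j$ as a convex combination of vertices of $L$ with all $\mu_j>0$. Choose $u^j$ with $F_L(u^j)=\{p^j\}$, and put

$$h(x):=\sum_j\mu_j\sigma_L(x+Tu^j).$$

Up to a constant, $f$ is the minimum of finitely many functions $g-\langle y',\cdot\rangle+Tc$, one for each tuple $(q^j)$ of vertices of $L$, where

$$y'=\sum_j\mu_jq^j,\qquad c=\sum_j\mu_j\langle u^j,p^j-q^j\rangle.$$

Such a function has the infimum $Tc-g^*(y')$, and $c>0$ unless $(q^j)=(p^j)$. For large $T$, only $g-\langle y,\cdot\rangle$ has the least infimum, and this infimum is not attained.

*Necessity in case (b).* Suppose that some point of $L$ lies in the relative interior of a non-sharp face, and let $u\neq0$ be a normal of $K$ at that point. Put $E:=L\cap F_K(u)$. By (6.1), $N_K(y)=\mathbb R_+u$ for all $y\in E$.

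*Case 1: $\dim F_y\le n-2$ for some $y\in E$.* Choose $v\in(F_y-F_y)^\perp\setminus\mathbb Ru$, and put

$$g(x):=\tfrac12\sigma_K(x+v)+\tfrac12\sigma_K(x-v),\qquad h(x):=\sigma_L(x+u).$$

By (4.1), $g^*\le0$ on $K$ and $g^*(y)=0$. Thus $\Phi_1\ge0=\Phi_1(y)$, and every optimal solution $y'$ of (D) satisfies $y'\in E$ and $g^*(y')=0$. If $x\in\partial g^*(y')$, then $g(x)=\langle y',x\rangle$. This forces $x\pm v\in N_K(y')=\mathbb R_+u$, contrary to the choice of $v$. So (P) is not solvable.

*Case 2: $\dim F_y=n-1$ for all $y\in E$.* Then $F:=F_K(u)$ has dimension $n-1$, is not sharp, and satisfies $E\subseteq\operatorname{ri}F$. Choose $z$ and $p$ as in the second part of the proof of Proposition 5.1. Since $E$ is compact, there is $\delta\in(0,1)$ such that

$$q(y):=\frac{y-\delta p}{1-\delta}\in\operatorname{ri}F\quad\text{for all }y\in E.$$

For $g:=g_{\delta,z}$, that proof gives $-g^*(y)=\delta\langle z,p\rangle$ and $\partial g^*(y)=\emptyset$ on $E$.

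Near the compact set $q(E)$, the body $K$ coincides with the half-space $\{\tau_u\ge0\}$. Hence $q(y)\in K$ for all $y\in L$ in an open neighborhood of $E$, and there $-g^*(y)\ge\delta\langle z,p\rangle$ by (4.2). On the rest of $L$, the function $\tau_u$ has a positive lower bound. For large $T$, the set of minimizers of $\Phi_T$ on $L$ is therefore $E$. By Proposition 4.4, (P) with $h=\sigma_L(\cdot+Tu)$ is not solvable. □

**Corollary 6.2.** Let $n\ge2$, and let at least one attracting gauge be round. Then (P) is solvable for every redistribution if and only if $L\subseteq\operatorname{int}K$.

*Proof.* All normal cones of $K$ at boundary points are half-lines. Let $F$ be a proper face with $N(F)=\mathbb R_+u$. If $F_K(z+tu)$ meets $F$, then $z\in\mathbb Ru$. So no proper face is sharp, and Theorem 6.1 applies. □

## 7 Locating a Semi-Obnoxious Facility under Convex Constraints

In this section we extend [18, Theorem 8.8] to arbitrary gauges and to non-polyhedral feasible sets. A *flat asymptote* of $\mathcal H$ is an affine subspace that has distance zero from $\mathcal H$ but does not meet it. There is none exactly when $\mathcal H+V$ is closed for every linear subspace $V$. In particular, polyhedra have none.

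**Definition 7.1.** A gauge is *conical at* $u$ if for every $z\in\mathbb R^n$ it is affine on a segment $[u,u+\varepsilon z]$ with $\varepsilon>0$, where $\varepsilon$ may depend on $z$.

Polyhedral gauges are conical everywhere. A sum of convex functions is affine on a segment exactly when each summand is. Moreover, $\sigma_K$ is affine on $[x,x']$ exactly when $F_K(x)$ meets $F_K(x')$. Hence all attracting gauges are conical at $u$ if and only if

$$\text{for every }z,\quad F_K(z+tu)\cap F_K(u)\ne\emptyset\quad\text{for all large }t.\tag{7.1}$$

**Theorem 7.2.** (**Attainment Criterion for the Constrained Problem**) Let all gauges be arbitrary, and let $R$ be a polyhedral cone with $L\subseteq K+R^\circ$. The following statements are equivalent:

1. Every attracting gauge is conical at every $u\in R\setminus\{0\}$ with $\sigma_K(u)=\sigma_L(u)$.
2. $(P_{\mathcal H})$ is solvable for all positions of the facilities and every non-empty closed convex set $\mathcal H$ without flat asymptotes that satisfies $\sup_{x\in\mathcal H}\operatorname{dist}(x,R)<\infty$.
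3. $(P_{\mathcal H})$ is solvable for all positions of the facilities and every half-line $\mathcal H=\mathbb R_+u\subseteq R$.

*Proof.* 2. ⇒ 3. is immediate.

3. ⇒ 1.: Let $u$ be as in statement 1 and let $z\in\mathbb R^n$. Place the attracting facilities at $-z$ and the repulsive ones at $0$. Then $f(tu)=\sigma_K(tu+z)-t\sigma_K(u)$ is non-increasing in $t\ge0$. Since it attains its infimum, it is eventually constant. Dividing by $t$ shows that $\sigma_K$ is affine on some segment $[u,u+\varepsilon z]$.

1. ⇒ 2.: Put $\Delta:=\sigma_K-\sigma_L$. Since $\Delta\ge0$ on $R$, the infimum is finite. Let $(x_k)$ be a minimizing sequence. By (3.1), $\Delta(x_k)$ is bounded.

*Step 1. Decomposition of the sequence.* Put $v_0:=0$ and $V_l:=\operatorname{span}\{v_0,\dots,v_l\}$. Passing to subsequences, we construct linearly independent vectors $v_1,\dots,v_r$ with these properties:

(i) $v_l-v_{l-1}\in R$, $\ F_K(v_l)\subseteq F_K(v_{l-1})$ and $\Delta(v_l)=0$ for $1\le l\le r$.

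(ii) $x_k=\sum_{l=1}^rs_{k,l}v_l+z_k$, where $z_k\perp V_r$, $\ s_{k,l}\to\infty$, $\ s_{k,l+1}=o(s_{k,l})$ and, if $r\ge1$, $z_k=o(s_{k,r})$.

We start with $r=0$. If $(z_k)$ has a convergent subsequence, we pass to it and stop. This happens at the latest for $r=n$. Otherwise we may assume $\|z_k\|\to\infty$ and $z_k/\|z_k\|\to u\perp V_r$.

Let $\langle q,\cdot\rangle\le0$ be one of the finitely many inequalities defining $R$. If $\langle q,v_r\rangle=0$, then (i) gives $\langle q,v_l\rangle=0$ for all $l\le r$. In that case $\langle q,z_k\rangle=\langle q,x_k\rangle$ is bounded above, and so $\langle q,u\rangle\le0$. Hence $u+Tv_r\in R$ for large $T$. For large $T$, the face $F_K(u+Tv_r)$ also meets $F_K(v_r)$, by (7.1), or trivially if $r=0$.

Fix such a $T$ and put

$$v_{r+1}:=u+(T+1)v_r,\qquad s_{k,r+1}:=\langle z_k,u\rangle.$$

By (F2), $F_K(v_{r+1})\subseteq F_K(v_r)$. Replace $z_k$ by $z_k-s_{k,r+1}u$ and, if $r\geq1$, replace $s_{k,r}$ by $s_{k,r}-(T+1)s_{k,r+1}$. Then (ii) holds for $r+1$. On the cone generated by $v_1,\dots,v_{r+1}$, the function $\sigma_K$ is linear and $\sigma_L$ is subadditive. Therefore

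$$\Delta(x_k)\ge s_{k,r+1}\Delta(v_{r+1})-o(s_{k,r+1}),$$

which implies $\Delta(v_{r+1})\le0$. Equality holds because $v_{r+1}\in R$, so (i) holds too.

When the construction stops, $z_k\to z$. If $r=0$, then $z$ is optimal. Let $r\ge1$.

*Step 2. For every $S\geq 0$ there is a point $x=z+\sum_ls_lv_l\in\mathcal H$ with all $s_l\ge S$.* The convex sets $\mathcal H+V_l$ are closed, so $z\in\mathcal H+V_r$. We choose $s_r,\dots,s_1$ in this order. Suppose that $z':=z+\sum_{j>l}s_jv_j\in\mathcal H+V_l$. Then $z'+sv_l\in\mathcal H+V_{l-1}$ for some real $s$.

The points $x_k-\sum_{j<l}s_{k,j}v_j$ lie in $\mathcal H+V_{l-1}$, and after division by $s_{k,l}$ they converge to $v_l$. So $v_l$ is a recession direction of this set, and $s$ may be increased to some $s_l\ge S$.

*Step 3. Optimality.* By (7.1), choose $S\ge0$ such that $F_K(z-a^m+Sv_r)$ meets $F_K(v_r)$ for all $m$, and take $x$ from Step 2. By (i), (F2) and (F3), each $K_m$ contains a point that simultaneously maximizes $x-a^m,v_1,\dots,v_r$. For $d=\sum_lc_lv_l$ with all $c_l\ge0$, it follows that

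$$g(x+d)\ge g(x)+\sum_lc_l\sigma_K(v_l),\qquad h(x+d)\le h(x)+\sum_lc_l\sigma_L(v_l).$$

Since $\Delta(v_l)=0$, we get $f(x+d)\ge f(x)$. For large $k$, the choice $c_l=s_{k,l}-s_l$ yields $f(x)\le f(x_k+z-z_k)$. By Lipschitz continuity, the right-hand side tends to the infimum. So $x$ is optimal. □

**Corollary 7.3.** Let all facilities use the same gauge. Then $(P_{\mathcal H})$ is solvable whenever its infimum is finite, for all weights, positions and non-empty polyhedra $\mathcal H$, if and only if the gauge is polyhedral.

*Proof.* Sufficiency follows from Proposition 4.3 and Theorem 7.2. For necessity take equal total weights and $R=\mathbb R^n$. By Theorem 7.2, the gauge is conical at every $u\ne0$. By compactness, every two-dimensional section of its unit ball through $0$ is then a polygon. A convex body whose two-dimensional sections through an interior point are all polygons is a polytope, by a theorem of Klee [5]. □

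**Remark 7.4.** No feasible set with a flat asymptote can be admitted in Theorem 7.2 for all polyhedral gauges. Let $A$ be a flat asymptote of $\mathcal H$, and choose coordinates with $A=\{x_1=\dots=x_d=0\}$. For $v=e_1+\dots+e_d$, the objective

$$2\|x\|_1-\|x-v\|_1-\|x+v\|_1=-2\sum_{i\le d}\max\{0,1-|x_i|\}$$

takes its minimum exactly on $A$. Its infimum over $\mathcal H$ is therefore not attained.

## 8 Examples

**Example 8.1.** In $\mathbb R^3$, let the attracting facilities use the gauge $(x_1^2+x_2^2)^{1/2}+|x_3|$, which measures horizontal travel plus vertical lifting. Let the repulsive facilities use $(\rho^2x_1^2+\rho^2x_2^2+x_3^2)^{1/2}$ with $0<\rho\le1$. Both total weights are $1$. Then $K$ is a cylinder, and $L\subseteq K$ is an ellipsoid with semi-axes $\rho,\rho,1$. Neither $g$ nor $h$ is polyhedral, and $f$ is not coercive.

For $\rho<1$, the ellipsoid touches $\operatorname{bd}K$ only in the centers of the top and bottom discs, which are sharp faces. By Theorem 6.1, every redistribution is solvable. For $\rho=1$ it also meets the relative interiors of the vertical boundary segments. These are not sharp, by Remark 4.2(b), so some redistribution is not solvable.

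**Example 8.2.** Let $p_k:=(1/k,1/k^2)$ and $P:=\operatorname{conv}\{0,p_1,p_2,\dots\}$. Every $p_k$ is a vertex, and so is $0$, because $P\subseteq\{0\le y_2\le y_1\}$. Translate $P$ so that the origin becomes an interior point. By Corollary 5.5, we obtain the dual unit ball of a non-polyhedral gauge that satisfies the statements of Theorem 5.4. Both conditions on the faces pass to products with cubes, so such gauges exist for every $n\ge2$.

**Example 8.3.** Regard the untranslated set $P$ as a subset of $\mathbb R^2\times\{0\}$, and put $K:=\operatorname{conv}(P\cup\{\pm e_3\})$. Then $\sigma_K(x,s)=\max\{\sigma_P(x),|s|\}$. The proper faces are:

- the sets $\{p_k\}$ and $[p_k,p_{k+1}]$, and their convex hulls with one of $\pm e_3$, all exposed by directions with $\sigma_P(x)>0$;
- the points $\pm e_3$, exposed by $\pm e_3$;
- the segment $[-e_3,e_3]$ and the triangle $\operatorname{conv}\{p_1,\pm e_3\}$, exposed by $(-1,0,0)$ and $(-1,1,0)$.

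Near each of these directions, $\sigma_K$ is a maximum of finitely many linear functions. So every face is sharp, by (7.1). However, the faces $\{p_k\}$ converge to the midpoint of $[-e_3,e_3]$, so $K$ is not face-closed.

After a translation, $K$ is a dual unit ball. It shows that face-closedness cannot be omitted from Theorem 5.4, and that Theorem 6.1 becomes false if neither (a) nor (b) is assumed.

## 9 Conclusion

We have determined all attracting gauges for which the finiteness criterion implies attainment for every redistribution and every kind of repulsion. We have also obtained exact conditions for prescribed gauges, both under constraints and, subject to assumption (a) or (b) of Theorem 6.1, without constraints.

One unconstrained case remains open: the gauges are prescribed, none of them is round, and some repulsive gauge is not polyhedral. There, Theorems 5.3 and 7.2 give sufficient conditions only. Furthermore, the necessity proofs in Section 7 use half-lines. It would be interesting to know whether feasible sets with interior points already force the same condition.
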